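# The exact limit of blind leakage detection from out-of-fold predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind leakage audit sees only a list of predicted risks and outcomes. Jacobs (2026) analyzed such audits for independent rows, but the lists that reach an auditor, including those in that study, are often pooled from the $K$ folds of a cross-validation. We determine how far the guarantees extend to this case. Against a leak with output law $Q$, the smallest false-certification rate valid for all honest procedures is $\exp\{-(n/K)(\Lambda_K(Q)+o(1))\}$, where $\Lambda_K$ minimizes $K$ times a relative entropy plus a conditional mutual information. Empirical risk minimization forces this rate on every audit, and a blind audit attains it. The resulting price of cross-validation depends on the leak. Small near-label leaks lose the full factor $K$ in sample size. The detection floor for concordance pays only for ties in the true risk, and pays nothing to first order when there are none. At finite size, the worst-case probability of an honest unit-purity head of width $k$ is $M^{k/K}$ up to explicit constants, where $M$ is the largest true risk. With five folds and $M=1/2$, a nominal rate of $10^{-15}$ can exceed $2\times10^{-4}$.

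## 1 Introduction

A model leaks when its predictions use information that will be unavailable in deployment. Jacobs [1] asked whether leakage can be recognized from predictions and outcomes alone, and proposed two triggers. One compares the concordance $C^*$ with an honest ceiling. The other looks for a run of cases at the head of the ranking. If no true risk exceeds $M$, a fixed legitimate predictor produces a run of length $k$ with probability at most $M^k$. The UK Biobank predictions audited in [1], however, are out-of-fold. Each outcome helps to train the predictions of four other folds, so the audited rows are dependent even when nothing leaks.

Worst-case theory for cross-validation mostly concerns the error of an average score. That error is no worse than on a single fold [2], and it can be of that order [3]. The closest result is due to Du, Liu, Li and Guo [4, Theorem 4]. In the Gaussian limit, they show that intervals must widen by $\sqrt K$ at small levels, because an option that is lucky on the whole sample wins in every fold. Pahikkala et al. [5] relate worst-case leave-pair-out concordance on random labels to error-detecting codes. These results suggest replacing $n$ by $n/K$. They do not cover an auditor who may use any feature of the output, together with knowledge of the honest risks. For that auditor the replacement turns out to be wrong in general.

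Our question is: *how rarely can an audit accuse an honest cross-validation while still catching a given leak?*

**Contributions.** (i) A lower bound for every output-only audit (Section 3). (ii) A blind audit with the matching exponent, for every risk distribution and every output law (Section 4). (iii) The resulting trichotomy, including the exact leading constant of the detection floor (Section 5). (iv) Finite-sample bounds for the purity test that match up to a constant, with corrected thresholds (Section 6).

## 2 Framework

**Setup.** The rows $(x_i,y_i)$, $i\le n$, are i.i.d., with $y_i\in\{0,1\}$ and base rate $\pi\in(0,1)$. The legitimate covariate $x$ has an atomless law on a standard Borel space; one continuous measurement suffices. The true risk $\mu=\mathbb P(y=1\mid x)$ has law $G$, which may have atoms. We write $P$ for the law of $(\mu,y)$ and $M=\operatorname{ess\,sup}\mu$. The rows are divided into $K$ fixed folds of size $m=n/K$. Appendix B treats stratified folds.

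Logarithms are natural, KL is relative entropy, and $\mathrm{kl}(a\|b)$ is its Bernoulli version.

**Honest procedures and leaks.** A procedure is *honest* if the predictions $\hat p_i$ in each fold depend only on the covariates, an independent seed, and the outcomes in the other folds. The case $K=1$ uses no evaluation outcomes and contains the fixed predictors of [1].

A *selection rule* is a particularly plain honest procedure. It has a loss and a fixed finite list of predictors $f_\ell(x)$. It scores each fold with the predictor of least total loss on the other folds.

A *leak* produces i.i.d. pairs $(\hat p_i,y_i)$ from a law $Q$ with base rate $\pi$. An *audit* is a possibly randomized test applied to the list of pairs. Its *power* is the probability of flagging the leak. Its *false-certification rate* is the supremum, over honest procedures, of the probability of flagging.

**The cost of a forgery.** For a law $R$ of $(\mu,y,p)$ on $[0,1]\times\{0,1\}\times[0,1]$, put
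$$
D=\mathrm{KL}(R_{\mu y}\|P),\qquad I=I_R(p;y\mid\mu),\qquad J_K(R;G)=KD+I,
$$
where $I$ is conditional mutual information. The term $D$ measures how atypical the cohort is. The term $I$ measures what the scores reveal about the outcomes beyond the true risk. Define
$$
\Lambda_K(Q;G)=\min\{J_K(R;G):R_{py}=Q\}. \tag{1}
$$
We allow $K=\infty$, which imposes $D=0$, and we omit $G$ when it is fixed.

For finite $K$ we have $\Lambda_1\le\Lambda_K\le K\Lambda_1$. Every leak has $\Lambda_K\le\log2$, as we may keep $R_{\mu y}=P$ and draw $p$ from $Q(dp\mid y)$. The cost vanishes exactly when a randomized function of $\mu$ has output law $Q$. This is the indistinguishable case of [1].

## 3 The impossibility result

In Theorems 1 and 2, $n\to\infty$ and either $K$ is fixed or $K\to\infty$. We write $\Lambda$ for $\Lambda_K$ in the first case and for $\Lambda_\infty$ in the second.

**Theorem 1 (Honest forgery).** *Suppose $m/\log n\to\infty$. Let a sequence of audits have power bounded away from zero against a leak $Q$. The audits may know $Q$, the cohort law and the folds. Then there are selection rules that they flag with probability at least*
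$$
\exp\{-m(\Lambda(Q)+o(1))\}.
$$

The proof combines the lucky-option mechanism of [4] with Shannon's random coding argument [6]. An atypical cohort has probability about $e^{-nD}$. On that cohort, a random predictor imitates the leak with probability about $e^{-nI}$. A training set has enough outcomes to identify this predictor among about $e^{(n-m)I}$ competitors, so every fold selects it. The product of the three factors is $e^{-nD-mI}$.

When the folds stay small, the classical parity construction (see [7]) already rules out reliable auditing.

**Proposition 1 (Bounded folds).** *An audit with power $\beta$ against some leak has false-certification rate at least $\beta2^{-m}$. For leave-one-out predictions the rate is at least $\beta/2$.*

All proofs are in Appendix A.

## 4 What cross-validation cannot forge

No honest procedure imitates a leak more cheaply than Theorem 1 does. The reason is an inequality that holds at every sample size.

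**Lemma 1 (Fold inequality).** *Fix an honest procedure and an event $E$ of positive probability. Let $R^E$ be the conditional law, given $E$, of $(\mu_i,y_i,\hat p_i)$ for a uniformly chosen row $i$. Then*
$$
\mathbb P(E)\le\exp\{-mJ_K(R^E;G)\}.
$$

An auditor's prior knowledge is a set $\mathcal G$ of possible risk laws. Examples are a single law on record, or all laws supported on $[0,0.9]$.

**Theorem 2 (An optimal blind audit).** *Suppose $m\to\infty$. Let $\mathcal G$ be nonempty and weakly closed, and let $\lambda>0$. There is a sequence of audits, using only the empirical law of the pairs, with these properties.*

1. *The false-certification rate is at most $\exp\{-m(\lambda-o(1))\}$, uniformly over $G\in\mathcal G$.*
2. *The power tends to one against every $Q$ with $\min_{G\in\mathcal G}\Lambda(Q;G)>\lambda$.*

This audit needs the number of folds, but neither the fold assignment nor $Q$. By Theorem 1, every audit with property 1 has vanishing power against a leak with $\Lambda(Q;G)<\lambda$ for some $G\in\mathcal G$. Thus (1) is the exact boundary of detection.

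## 5 The trichotomy

Fix a finite $K$ and let the auditor know $G$. The exponent per row is $\Lambda_K/K$. We evaluate it for the two signatures used in [1].

Let $C^*(Q)$ be the concordance of $Q$, with half credit for ties. Let $C^*_{\max}$ be the concordance of the true risk. Define the *detection floor*
$$
\Delta_K(r)=\sup\{C^*(Q)-C^*_{\max}:\ Q\text{ a leak},\ \Lambda_K(Q)\le Kr\}.
$$
One audit of rate $e^{-n(r-o(1))}$ catches every leak with a larger excess. Leaks with excess arbitrarily close to $\Delta_K(r)$ escape every audit whose exponent exceeds $r$.

Two variances determine the floor. Let $F_1,F_0$ be the laws of $\mu$ among cases and controls, and let $c(t,t')=\mathbf 1\{t>t'\}+\frac12\mathbf 1\{t=t'\}$. Put
$$
\psi(\mu,1)=\frac{\int c(\mu,t)F_0(dt)-C^*_{\max}}{\pi},\qquad
\psi(\mu,0)=\frac{\int c(t,\mu)F_1(dt)-C^*_{\max}}{1-\pi},
$$
$$
\sigma^2=\mathbb E\,\psi(\mu,y)^2,\qquad
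\sigma_{\rm tie}^2=\frac{\sum_t G\{t\}^3\,t(1-t)}{12\pi^2(1-\pi)^2}.
$$
Here $\sigma^2/n$ is the usual asymptotic variance of the sample concordance of $\mu$ [8]. The sum runs over the atoms of $G$.

**Theorem 3 (The floor).** *For every risk law and every fixed $K$, as $r\downarrow0$,*
$$
\Delta_K(r)=\sqrt{2(\sigma^2+K\sigma_{\rm tie}^2)\,r}+o(\sqrt r).
$$

For the second signature, let $Q_u$ be the near-label leak that flags each case with probability $u/\pi$. It gives flagged rows the score $1$ and all other rows the score $\mu$. Its unit-purity head has width about $k=un$.

**Proposition 2 (Near-label leaks).** *If $M<1$, then for every fixed $K$,*
$$
\Lambda_K(Q_u)=(1+o(1))\,u\log(1/M)\qquad(u\downarrow0).
$$

So the best rate of any audit against this leak is $M^{(1+o(1))k/K}$. Table 1 collects the consequences.

**Table 1.** The factor by which an out-of-fold sample must exceed an independent evaluation sample to give the same guarantee, for small leaks.

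| Target | True risk | Factor |
|---|---|---|
| Near-label leak | Any law with $M<1$ | $K$ |
| Concordance floor | Has atoms | $(\sigma^2+K\sigma_{\rm tie}^2)/(\sigma^2+\sigma_{\rm tie}^2)$ |
| Concordance floor | Atomless | $1$ |

The middle entry assumes a nonzero denominator. It equals $K$ for constant risk, where $\sigma=0$.

## 6 Results for the purity test

**Detector and thresholds.** Sort the rows by decreasing prediction, breaking ties by row index. Let $\rho(k)$ be the event rate among the first $k$ rows. The statistic of [1] is
$$
\mathrm{spike}_\delta=\max\{k:\rho(k)\ge1-\delta\},
$$
taken to be zero if the set is empty.

**Theorem 4 (Honest purity heads).** *Let $0<M<1$ and $k\ge1$.*

*(a) If $0\le\delta<1-M$, then for every $n$ and every honest procedure,*
$$
\mathbb P(\mathrm{spike}_\delta\ge k)\le e\cdot\exp\Big\{-\frac kK\,\mathrm{kl}(1-\delta\|M)\Big\}.
$$
*For $\delta=0$ the bound is $eM^{k/K}$.*

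*(b) For every $K$, every $\varepsilon>0$ and all sufficiently large $n$, some honest procedure satisfies $\max_i|\hat p_i-\mu_i|\le\varepsilon$ almost surely and*
$$
\mathbb P(\mathrm{spike}_0\ge k)\ge\frac M4\,M^{k/K}.
$$

The two bounds differ by the factor $4e/M$, uniformly in $k$ and $K$. Part (b) shows that even uniformly accurate predictions do not restore the rate $M^k$. Part (a) and Proposition 2 show that the purity test, with a corrected threshold, has the optimal first-order exponent against small near-label leaks.

**Choice of $k_{\min}$.** A target rate $\alpha$ is guaranteed by
$$
k_{\min}=\left\lceil\frac{K\log(e/\alpha)}{\mathrm{kl}(1-\delta\|M)}\right\rceil .
$$
Table 2 uses the two risk bounds discussed in [1]. Its lower bounds evaluate (7) below at constant risk $M$.

**Table 2.** Five folds and $n=500{,}000$. The first three rows concern a unit-purity head of width 50.

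| | $M=0.5$ | $M=0.9$ |
|---|---|---|
| Fixed-predictor bound $M^{50}$ | $8.9\times10^{-16}$ | $5.2\times10^{-3}$ |
| Worst honest rate, at least | $2.4\times10^{-4}$ | $0.12$ |
| Worst honest rate, at most | $2.7\times10^{-3}$ | $0.95$ |
| Valid $k_{\min}$ for $\alpha=10^{-3}$, $\delta=0$ | 58 | 376 |
| Valid $k_{\min}$ for $\alpha=10^{-3}$, $\delta=0.05$ | 80 | 2367 |

## 7 Discussion

**Why ties matter.** The factor $\sqrt K$ in [4] concerns the gap between a reported score and the fitted models' own performance. A learner can enlarge that gap by choosing among many equally good candidates. To mislead our auditor, it must appear to beat the true risk. Reordering patients with different risks lowers expected concordance, whereas reordering patients with equal risks is free. This is why only $\sigma_{\rm tie}^2$ is multiplied by $K$.

**What an auditor should request.** A list of predictions should come with the number of folds that produced it. Without some bound on $K$, leave-one-out is possible and Proposition 1 applies. The fold assignment does not improve the exponent.

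## 8 Limitations

These are worst-case results. The selection rules in Theorem 1 may have exponentially many candidates, and the procedure in Theorem 4(b) uses the division of its training rows into folds. We do not claim that the penalized logistic models of [1] behave this way.

Theorem 3 and Proposition 2 describe the limit $n\to\infty$ followed by a small-leak limit. Theorem 1 does not cover growing folds with $m=O(\log n)$. We have not studied the computational cost of the audit in Theorem 2. Theorem 4(a) is proved only for folds chosen independently of the outcomes.

## Appendix A. Proofs

For a law $R$ with $D<\infty$, let $h=dR_{\mu y}/dP$, and let $q(dp\mid\mu)$ be the conditional law of $p$. Put
$$
\eta_y(\mu,p)=R(y\mid\mu,p),\qquad \nu_y(\mu)=\int\eta_y\,q(dp\mid\mu),\qquad w=\eta_y/\nu_y,
$$
with $w=0$ where $\nu_y=0$. Abbreviate $\eta=\eta_1$ and $\nu=\nu_1$. Then
$$
R=hw\cdot P(d\mu,dy)\,q(dp\mid\mu),\qquad D=\mathbb E_R\log h,\qquad I=\mathbb E_R\log w, \tag{2}
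$$
$$
\sum_y\nu_yw\le1,\qquad \int w\,q(dp\mid\mu)\le1. \tag{3}
$$
Both logarithms in (2) are integrable. Summing the second inequality in (3) over $y$ gives $\mathbb E_Rw\le2$. The chain rule gives
$$
D+I=\mathrm{KL}(R_\mu\|G)+\mathbb E_R\,\mathrm{kl}(\eta\|\mu). \tag{4}
$$

The last term in (4) equals $\mathrm{KL}(R\|R_{\mu p}\otimes\mathrm{Bernoulli}(\mu))$. Relative entropy is jointly weakly lower semicontinuous. Hence so are $J_K=(K-1)D+(D+I)$ and $J_\infty=\sup_KJ_K$, as functions of $(R,G)$. All our spaces of laws are compact, so the stated minima are attained.

### Proof of Theorem 1

*Noise covariates.* We may assume that each row carries countably many independent uniform noise variables. To see this, cut the covariate space into $N$ cells of equal probability and attach independent noise to each cell. Unless two rows share a cell, which has probability at most $n^2/N$, the rows receive independent noise. By averaging, some fixed assignment of noise to cells loses at most $n^2/N$ in flagging probability. The noise is then a function of $x$, and $N$ can be arbitrarily large.

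*The rule.* Let $R$ attain $\Lambda(Q)$. Use the noise to define $L$ candidates whose values, given the data, are independent with $f_\ell(x_i)\sim q(\cdot\mid\mu_i)$. We choose $L$ below. The loss is $-\log w(\mu,y,p)$.

Let $A_\ell$ be the event that candidate $\ell$ is the unique minimizer on all $K$ training sets. Let $\varphi$ be the audit's probability of flagging the list $(f_1(x_i),y_i)_{i\le n}$. The events $A_\ell$ are disjoint and the candidates are exchangeable, so
$$
\mathbb P(\text{flag})\ge L\,\mathbb E[\varphi\mathbf 1_{A_1}].
$$

*Change of measure.* Put
$$
S=\sum_i\log h(\mu_i,y_i),\qquad T=\sum_i\log w(\mu_i,y_i,f_1(x_i)),
$$
and let $T_j$ be the part of $T$ from fold $j$. Let $\mathbb Q$ have density $e^{S+T}$. By (2), the triples $(\mu_i,y_i,f_1(x_i))$ are i.i.d. with law $R$ under $\mathbb Q$. The other candidates keep their conditional law. Thus $\mathbb E_{\mathbb Q}\varphi\ge\beta$ for a constant $\beta>0$, and
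$$
\mathbb P(\text{flag})\ge L\,\mathbb E_{\mathbb Q}[\varphi\mathbf 1_{A_1}e^{-S-T}]. \tag{5}
$$

Fix $\varepsilon>0$ and set $b=m(I+\varepsilon)$. The event
$$
B=\{S\le nD+\varepsilon m,\quad -n\le T<n,\quad \max_jT_j\le b\}
$$
has $\mathbb Q$-probability tending to one. The first condition follows from the law of large numbers when $K$ is fixed, and from $S=D=0$ when $K\to\infty$. The second follows from the law of large numbers and $0\le I\le\log2$. For the third, $\mathbb E_Rw\le2$ and Chernoff's bound give failure probability at most $Ke^{-am}$ for some $a>0$. This tends to zero because $m/\log n\to\infty$.

Hence for large $n$ there is an integer $t\in[-n,n)$ such that $B_t=B\cap\{t\le T<t+1\}$ satisfies
$$
\mathbb E_{\mathbb Q}[\varphi\mathbf 1_{B_t}]\ge\beta/(4n).
$$
This choice does not depend on $L$. Take $L=\lceil e^{t-b}/(2K)\rceil$.

*Every fold selects candidate 1.* Condition on the data and on candidate 1. By (3), a competitor's product of $w$ over a training set has mean at most one. By Markov's inequality, it ties or beats candidate 1 on training set $j$ with probability at most $e^{-(T-T_j)}$. On $B_t$, the conditional probability that $A_1$ fails is therefore at most
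$$
K(L-1)e^{-(t-b)}\le\tfrac12.
$$
Substituting in (5),
$$
\mathbb P(\text{flag})\ge\frac{e^{t-b}}{2K}\cdot\frac{\beta}{8n}\,e^{-nD-\varepsilon m-t-1}
=\frac{\beta}{16eKn}\,e^{-m(\Lambda(Q)+2\varepsilon)}.
$$
Since $\log(Kn)=o(m)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### Proof of Proposition 1

Regard each fold's outcomes as a vector in $\mathbb F_2^m$. For each $s\in\mathbb F_2^m$, define an honest procedure as follows. It imputes a fold's vector as $s$ minus the sum of the other folds' vectors. It then draws predictions independently from $Q(dp\mid y)$ at the imputed outcomes.

When the sum of all $K$ vectors is $s$, this procedure reproduces the leak exactly. These $2^m$ events partition the sample space, so the $2^m$ flagging probabilities sum to at least $\beta$. ∎

### Proof of Lemma 1

We average likelihood ratios across folds, as in [9], and then condition, as in [10].

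Take $R=R^E$. Since $R_{\mu y}\le P/\mathbb P(E)$, we have $D<\infty$. Write $h_i,w_i$ for the values at row $i$. Under $\mathbb P'=(\prod_ih_i)\mathbb P$, the rows are i.i.d. and independent of the seed, with $\mathbb P'(y=1\mid x)=\nu(\mu)$.

Let $W_j$ be the product of $w_i$ over fold $j$. Condition on the seed, all covariates and the outcomes outside that fold. Honesty fixes the fold's predictions, and its outcomes remain independent. By (3), $\mathbb E'W_j\le1$.

The arithmetic–geometric mean inequality now shows that $Z=\prod_ih_iw_i^{1/K}$ satisfies
$$
\mathbb EZ=\mathbb E'\prod_jW_j^{1/K}\le1.
$$
By Jensen's inequality and (2),
$$
1\ge\mathbb P(E)\,\mathbb E[Z\mid E]\ge\mathbb P(E)\,e^{\mathbb E[\log Z\mid E]}=\mathbb P(E)\,e^{n(D+I/K)}.\qquad∎
$$

### Proof of Theorem 2

The audit has the form of the universal test of Zeitouni and Gutman [11]. The set
$$
\mathcal H_K=\{R_{py}:J_K(R;G)\le\lambda\text{ for some }G\in\mathcal G\}
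$$
is nonempty and compact. Use the Wasserstein-1 distance on output laws. Flag when the empirical law $\hat Q$ is at distance at least $\varepsilon_n$ from $\mathcal H_K$.

Cover the space of output laws by $N(\varepsilon_n)$ closed balls of radius $\varepsilon_n/3$. Let $\varepsilon_n\to0$ slowly enough that $\log N(\varepsilon_n)=o(m)$. Any ball that meets the flagging region is disjoint from $\mathcal H_K$.

Let $E$ be the event that $\hat Q$ lies in one such ball, and suppose $\mathbb P(E)>0$. By convexity, $R^E_{py}=\mathbb E[\hat Q\mid E]$ also lies in the ball. Hence $J_K(R^E;G)>\lambda$, and Lemma 1 gives $\mathbb P(E)\le e^{-m\lambda}$. A union bound proves property 1.

For fixed $K$, a law $Q$ as in property 2 has positive distance from $\mathcal H_K$. Since $\hat Q\to Q$, the power tends to one.

For $K\to\infty$, the compact sets
$$
\{(R,G):R_{py}=Q,\ G\in\mathcal G,\ J_K(R;G)\le\lambda\}
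$$
decrease with $K$ and have empty intersection. One of them is therefore empty. So $Q\notin\mathcal H_{K_0}$ for some finite $K_0$. Since $\mathcal H_K\subseteq\mathcal H_{K_0}$ eventually, the same argument applies. ∎

### Proof of Theorem 3

Write $v=\sigma^2+K\sigma_{\rm tie}^2$. Concordance is bilinear in the two class-conditional laws. At fixed base rate, its change is therefore the mean of its influence function under the new law, plus a remainder of the order of the squared total variation distance. For the score $\mu$, the influence function is $\psi$.

*Lower bound.* We may assume $v>0$. Let $V$ be an independent uniform variable. Let $R_0$ be the law of $(\mu,y,p)$ for $p=G([0,\mu))+VG\{\mu\}$. This score ranks by $\mu$ and breaks ties at random, so its concordance is $C^*_{\max}$. Since
$$
F_1\{t\}=\frac{tG\{t\}}{\pi},\qquad F_0\{t\}=\frac{(1-t)G\{t\}}{1-\pi},
$$
its influence function is $\psi+\chi$, where
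$$
\chi=\frac{(V-\frac12)(y-\mu)\,G\{\mu\}}{\pi(1-\pi)}.
$$
Both functions are bounded. Moreover $\mathbb E[\psi\mid y]=0$, $\mathbb E[\chi\mid\mu,y]=0$ and $\mathbb E\chi^2=\sigma_{\rm tie}^2$.

For small $\varepsilon$, let $R=(1+\varepsilon(\psi+K\chi))R_0$. Its base rate is $\pi$, and its concordance is $C^*_{\max}+\varepsilon v+O(\varepsilon^2)$. Under $R_0$, $p$ and $y$ are independent given $\mu$. The chain rule and Taylor expansion therefore give
$$
D=\tfrac12\varepsilon^2\sigma^2+O(\varepsilon^3),\qquad
I\le\mathrm{KL}(R\|R_0)-D=\tfrac12\varepsilon^2K^2\sigma_{\rm tie}^2+O(\varepsilon^3).
$$
Thus $J_K/K\le\varepsilon^2v/2+O(\varepsilon^3)$. This yields $\Delta_K(r)\ge\sqrt{2vr}-O(r)$.

*Upper bound.* Let $R$ have base rate $\pi$ and satisfy $D+I/K\le r$. All error terms below are uniform in $R$. By Pinsker's inequality, $R_{\mu y}$ is within $O(\sqrt r)$ of $P$ in total variation.

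We use the entropy form of Bernstein's inequality [12, Chapters 2 and 4]. For laws $A,B$ and a bounded $f$ with $f-\mathbb E_Bf\le b$,
$$
\mathbb E_Af-\mathbb E_Bf\le\sqrt{2\operatorname{Var}_B(f)\,\mathrm{KL}(A\|B)}+\tfrac b3\,\mathrm{KL}(A\|B). \tag{6}
$$
Applied to $\psi$, it shows that the concordance of $\mu$ under $R$ is at most $C^*_{\max}+\sigma\sqrt{2D}+O(r)$.

Let primes denote an independent row with law $R$. The concordance of $p$ exceeds that of $\mu$ by
$$
\frac{\mathbb E\big[(\eta-\eta')\{\operatorname{sgn}(p-p')-\operatorname{sgn}(\mu-\mu')\}\big]}{4\pi(1-\pi)}.
$$
We split the numerator into tied and untied pairs.

*Pairs with $\mu=\mu'$.* Put
$$
s(\mu,p)=\mathbb E[\operatorname{sgn}(p-p')\mathbf 1\{\mu'=\mu\}\mid\mu,p],\qquad f=(y-\nu)s.
$$
By symmetry, these pairs contribute $2\mathbb E_Rf$. A midrank centered and scaled to $[-1,1]$ has second moment at most $1/3$. Hence $\mathbb E[s^2\mid\mu=t]\le R_\mu\{t\}^2/3$.

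Let $B=R_{\mu y}\,q(dp\mid\mu)$. Then $\mathrm{KL}(R\|B)=I$, $\mathbb E_Bf=0$, and
$$
\operatorname{Var}_Bf\le\frac13\sum_tR_\mu\{t\}\,R_{\mu y}\{(t,1)\}\,R_{\mu y}\{(t,0)\}
=4\pi^2(1-\pi)^2\sigma_{\rm tie}^2+o(1).
$$
The last step uses continuity of the sum in total variation. By (6), tied pairs add at most $\sigma_{\rm tie}\sqrt{2I}+o(\sqrt r)$ to the concordance.

*Pairs with $\mu\ne\mu'$.* Such a pair contributes positively only if $\eta-\eta'$ and $\mu-\mu'$ have opposite signs. Its contribution is then at most $2(z-|\mu-\mu'|)_+$, where $z=|\eta-\mu|+|\eta'-\mu'|$. By (4) and Pinsker's inequality, $\mathbb Ez^2\le2Kr$. For any $\gamma>0$,
$$
(z-|\mu-\mu'|)_+\le z\,\mathbf 1\{|\mu-\mu'|<\gamma\}+z^2/\gamma.
$$
By Cauchy–Schwarz, untied pairs contribute at most
$$
2\sqrt{2Kr\,\big[(G\otimes G)(0<|\mu-\mu'|<\gamma)+o(1)\big]}+4Kr/\gamma.
$$
Letting $r\downarrow0$ and then $\gamma\downarrow0$ shows that their contribution is at most $o(\sqrt r)$.

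The total excess is thus at most $\sigma\sqrt{2D}+\sigma_{\rm tie}\sqrt{2I}+o(\sqrt r)$. By Cauchy–Schwarz and $D+I/K\le r$, this is at most $\sqrt{2vr}+o(\sqrt r)$. ∎

### Proof of Proposition 2

Suppose $R_{py}=Q_u$ and $D<\infty$. The event $\{p=1\}$ has mass $u$, and on it $\eta=1$ and $\mu\le M$. By (4),
$$
J_K\ge D+I\ge u\log(1/M).
$$

Conversely, fix $0<\varepsilon<M$ and put $\theta=u/\pi$. Build $R$ from two parts. The first is $(1-\theta y)P$, with $p=\mu$. The second has mass $u$, has $y=p=1$, and draws $\mu$ from $G$ conditioned on $\mu>M-\varepsilon$.

Then $R_{py}=Q_u$. Also $h=1+O(u)$ uniformly, so $D=O(u^2)$. On the first part,
$$
\mu-\eta=\frac{\theta\mu(1-\mu)}{1-\theta\mu},
$$
so the bound $\mathrm{kl}(\eta\|\mu)\le(\eta-\mu)^2/(\mu(1-\mu))$ gives $\mathrm{kl}(\eta\|\mu)=O(u^2)$. Hence
$$
I\le\mathbb E_R\,\mathrm{kl}(\eta\|\mu)\le u\log\frac1{M-\varepsilon}+O(u^2).
$$
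Let $u\downarrow0$ and then $\varepsilon\downarrow0$. ∎

### Proof of Theorem 4(a)

Put $a=1-\delta$, $g(1)=a/M$ and $g(0)=(1-a)/(1-M)$. Since $\mu\le M<a$, we have $\mathbb E[g(y)\mid x]\le1$.

Condition on the seed, all covariates and the outcomes outside fold $j$. The order within that fold is then fixed. Along it, the running products of $g(y_i)$ form a nonnegative supermartingale starting at one. By Ville's inequality, their maximum $Z_j$ satisfies $\mathbb P(\log Z_j\ge z)\le e^{-z}$.

Any head of the pooled ranking is a union of initial segments of the folds. If its width is at least $k$ and its purity at least $a$, then
$$
\frac1K\sum_j\log Z_j\ge t:=\frac kK\,\mathrm{kl}(a\|M).
$$
For $t\ge1$, this forces $K^{-1}\sum_j(\log Z_j-t+1)_+\ge1$. Each summand has mean at most $e^{1-t}$, so Markov's inequality gives the claim. For $t<1$ the claim is trivial. The factor $e$ is Mattner's constant for geometric means of dependent p-values; see [13]. ∎

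### Proof of Theorem 4(b)

The folds coordinate through a modular sum, a device from many-player strategies for Levine's hat puzzle (see [14]). A score shift then lets runs of different lengths join into one head. It exploits the sensitivity of pooled rankings to training-set shifts noted in [15].

*Cells and runs.* Decrease $\varepsilon$ if necessary so that $\varepsilon<M$. The stratum $\{\mu>M-\varepsilon\}$ has positive mass and event rate $M'\in(M-\varepsilon,M]$. Put
$$
L=\lceil (M')^{-(k/K+1)}\rceil.
$$
For small enough $\varepsilon$, we have $L<2M^{-(k/K+1)}$.

Give each row in the stratum an independent uniform cell in $\mathbb Z_L$ and an independent uniform position $U\in[0,1)$. Within each fold and cell, order the rows by position. Let $a_j$ be the cell of fold $j$ with the longest initial run of cases, with ties going to the first cell. Let $H_j$ be the length of that run. Let $V_j$ be the position of the cell's first control, or $1$ if it has none.

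*The procedure.* Fix $s\in\mathbb Z_L$. In fold $j$, a row in cell $s-\sum_{l\ne j}a_l$ receives the score
$$
M-\frac\varepsilon K\Big(U+\sum_{l\ne j}V_l\Big).
$$
Every other row receives $\min(\mu,M-\varepsilon)$. This procedure is honest, and every score is within $\varepsilon$ of the true risk.

Suppose $\sum_ja_j=s$. Then each fold selects its own best cell. Every row in the selected runs scores strictly above $M-(\varepsilon/K)\sum_jV_j$. Every control in the sample scores at or below that value. Hence $\mathrm{spike}_0\ge\sum_jH_j$. For the best of the $L$ choices of $s$,
$$
\mathbb P(\mathrm{spike}_0\ge k)\ge\frac1L\,\mathbb P\Big(\sum_jH_j\ge k\Big).
$$

*The run lengths.* Extend each cell's outcomes to an infinite i.i.d. Bernoulli$(M')$ sequence. This changes no run unless some cell contains no control. That event has probability at most $KLe^{-m\gamma/L}$, where $\gamma=\mathbb P(\mu>M-\varepsilon,\ y=0)>0$.

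The extended runs are independent and have the law of $\lfloor X/\theta\rfloor$, where $X$ is standard exponential and $\theta=\log(1/M')$. The maximum of $L$ standard exponentials has distribution function at most $\exp(-Le^{-x})$. It therefore stochastically dominates $\log L-\log\xi$, with $\xi$ standard exponential. So we can couple the extended runs with independent standard exponentials $\xi_j$ such that
$$
H_j\ge\frac{\log L-\log\xi_j}{\theta}-1\ge\frac kK+\frac{1-\xi_j}{\theta}.
$$
A gamma distribution has median below its mean [16], so $\sum_j\xi_j\le K$ with probability at least $1/2$. Consequently,
$$
\mathbb P(\mathrm{spike}_0\ge k)\ge\frac1{2L}-Ke^{-m\gamma/L}. \tag{7}
$$
For large $n$ this is at least $M^{k/K+1}/4$. ∎

## Appendix B. Stratified folds

The study [1] uses stratified folds. Suppose an i.i.d. cohort is dealt uniformly into $K$ equal folds whose case counts differ by at most one, and is then listed fold by fold. For fixed $K$, Theorems 1 and 2 remain valid. The exponents of Section 5 therefore apply as well.

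**Upper bound.** Relative to i.i.d. rows, the stratified list has density
$$
\frac{\mathbf 1\{\text{balanced counts}\}}{\mathbb P(\text{balanced counts}\mid\text{total cases})}.
$$
Given the total, a vector of case counts $(c_j)$ has probability proportional to $\prod_j\binom m{c_j}$. By log-concavity, a balanced vector is most likely. The density is thus at most $(m+1)^K=e^{o(m)}$, which preserves property 1 of Theorem 2. Property 2 is unaffected, because the audit ignores row order.

**Lower bound.** The density $e^{S+T}$ in the proof of Theorem 1 is symmetric in the rows. Under $\mathbb Q$, the triples are therefore i.i.d. with law $R$ before being dealt into folds. Only the condition $\max_jT_j\le b$ needs a new argument. It follows from the law of large numbers applied separately to the cases and the controls of each fold.

**Purity heads.** Theorem 4(b) also remains valid for large $n$. Any fixed number of rows, at positions chosen independently of the data, are asymptotically i.i.d. under stratification. With probability arbitrarily close to one, a bounded number of such rows determines all the runs truncated at $k$. So $\mathbb P(\sum_jH_j\ge k)$ has the same limit as before.
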